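# Extrapolating Marginal Treatment Effects without Additive Separability: Identification and Minimax Rates under an Unknown Covariate-Invariant Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied work extends the marginal treatment effect beyond the conditional support of the propensity score by assuming additive separability. We instead let each potential outcome be an unknown function of the covariates, monotone in a scalar unobservable. The copula of that unobservable and the resistance to treatment is unknown, has a positive density, and does not vary with the covariates. For continuous outcomes, this model identifies every counterfactual mean that additive extrapolation identifies. Our main theorem concerns smooth continuous outcomes, regular copulas and a known propensity score. For every distribution of covariates and instruments, the minimax risk for the hardest subgroup of a counterfactual population is the same, up to design-free constants, with and without separability. The rate is still attained in probability with a root-$n$ estimated first stage. In this smooth class, a binary instrument with enough first-stage variation across covariates gives root-$n$ estimates of policy effects and a test of essential heterogeneity with root-$n$ power.

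**Keywords:** Essential heterogeneity; Nonseparable models; Modulus of continuity; Binary instrument; Reproducing kernel Hilbert space

## 1 Introduction

An instrument reveals the marginal treatment effect (MTE) at a covariate value $x$ only over the propensity scores that it generates at $x$ (Heckman and Vytlacil, 2005). That set is usually a short interval or two points. Questions of external validity concern the rest of the curve. The standard remedy is additive separability, which lets a propensity score observed at one covariate value be used at all others (Carneiro, Heckman and Vytlacil, 2011; Brinch, Mogstad and Wiswall, 2017).

Li, Mao and Song (2026, hereafter LMS) stress that separability fails in probit, duration and heteroskedastic models, and they test for essential heterogeneity without it. Their test needs a continuous instrument and speaks only to the conditional support. To reach the global null from the marginal support, their Corollary 2.2 brings separability back. This leaves open whether additivity is needed for extrapolation, and how much precision is lost without it.

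We study these questions in the model $Y(d)=g_d(X,V_d)$, where $g_d$ is unknown and monotone in the scalar $V_d$, and the unobservables are independent of covariates and instruments. Because $g_d$ is unknown, the distribution of $Y(d)$ given $X$ is unrestricted. What is restricted is its copula with the resistance to treatment, which may not vary with $X$. LMS do not impose this, but some restriction across covariate values is needed to extrapolate.

The first contribution is identification. For continuous outcomes, Theorem 2.1 identifies the counterfactual distribution at every pair of covariate value and propensity score that additive extrapolation reaches. It also gives a condition for discrete outcomes, and a binary instrument can suffice (Corollary 2.1). When outcomes are continuous and the design is connected, Proposition 2.1 gives the sharp testable implication of the global null. It is strictly stronger than the affine restriction of LMS.

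The second and main contribution is that additivity does not improve the worst-case rate either. Theorem 3.1 considers a smooth class of continuous outcomes with a known first stage. It determines, for every design, the minimax risk for the hardest bounded reweighting of a counterfactual mean. The lower bound is proved inside the separable model, and the upper bound holds over the nonseparable one. The constants do not depend on the design, so the theorem covers discrete and continuous instruments, weak instruments, thin support and failure of point identification together. For the binary-instrument designs of Section 4, the rate is $n^{-1/2}$ for policy effects. It is $n^{-1/3}$ for the average treatment effect (ATE) when the scores cover $[0,1]$.

There are two obstacles. First, the model is not convex, so the minimax theory of linear functionals does not apply. Linearizing around a pilot estimate also fails, since for a general design no consistent pilot exists. We use an exact identity instead: at each latent rank, the difference between *any* two structures is a positive multiple of an additive function of $x$ and $p$. Second, the multiple depends on both structures and is unknown. We balance a fixed dictionary of multipliers and minimize a kernel quadratic form built from the resulting weights.

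**Related literature:** The separable test for essential heterogeneity is due to Heckman, Schmierer and Urzua (2010). Mogstad, Santos and Torgovitsky (2018) and Tan, Blanchet and Syrgkanis (2026) bound policy effects under limited support.

The closest model is that of Arellano and Bonhomme (2017), who derive the representation (2.1) below. They obtain nonparametric identification from a propensity score reaching one, or from an analytic copula and a continuous instrument. Newey (2007) uses the propensity score as a control in nonseparable selection models. Chernozhukov, Fernández-Val, Han and Wüthrich (2024) handle a binary instrument by restricting local dependence across instrument values. Chernozhukov and Hansen (2005), Vytlacil and Yildiz (2007) and Chen, Khan and Tang (2022) relate the unobservables of the two treatment states, which we leave unrelated.

Our identification argument adapts changes-in-changes (Athey and Imbens, 2006), with covariate values as periods and propensity scores as groups. Chaining across instrument values appears in Torgovitsky (2015) and D'Haultfœuille and Février (2015), and across covariates in Feng (2019). The modulus of continuity and minimax weights come from the convex theory of Donoho (1994), Armstrong and Kolesár (2018) and Hirshberg and Wager (2021). The new step is to attain the modulus of the additive model in the nonconvex, nonseparable one.

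**Organization of the paper:** Section 2 presents the model and identification. Section 3 gives the estimator, the main theorem and the test. Section 4 computes rates for a binary instrument, and Section 5 concludes. All proofs are in Supplement S1.

## 2 Extrapolation Framework

### 2.1 The MTE Model with an Invariant Copula

We observe $(Y,D,Z)$, where $Z=(X,Z_0)$ collects covariates $X\in\mathbb R^K$ and excluded instruments $Z_0$, and $Y=Y(D)$. Write $P=P(Z)$ for the propensity score.

**Assumption 2.1 (Monotone Outcomes).** For $d\in\{0,1\}$, $Y(d)=g_d(X,V_d)$. The measurable function $g_d$ is unknown and nondecreasing in its second argument, and $g_d(x,\cdot)$ is integrable on $(0,1)$ for almost every $x$.

**Assumption 2.2 (Selection and Invariance).** $D=\mathbf 1\{U\le P(Z)\}$. The vector $(V_0,V_1,U)$ is independent of $Z$ and has uniform marginals. Each pair $(V_d,U)$ has a density that is positive almost everywhere on the unit square.

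A *structure* $S$ consists of $g_0$, $g_1$ and the law of the unobservables.

**Example 1 (Continuous outcomes).** The model contains $Y(d)=\mu_d(X)+\sigma_d(X)\Phi^{-1}(V_d)$ with unknown $\mu_d$ and $\sigma_d>0$. It also contains the Weibull mixed proportional hazard model with shocks independent of $Z$. There $V_d$ is the rank of the ratio of the exponential shock to the frailty.

**Example 2 (Binary outcomes).** The model contains $Y(d)=\mathbf 1\{X^\top\theta_d+\Phi^{-1}(V_d)>0\}$.

Put $\rho_1(p)=p$, $\rho_0(p)=1-p$ and $\mathcal P_d=\{p\in[0,1]:\rho_d(p)>0\}$. Let $F_d(\cdot\mid x)$ be the distribution function of $Y(d)$ given $X=x$, and define
$$G_1(v,p)=\Pr(V_1\le v\mid U\le p),\qquad G_0(v,p)=\Pr(V_0\le v\mid U>p).$$
If the propensity score at $x$ were set to $p$, the outcome among those choosing $d$ would have distribution and mean
$$H_d(y\mid x,p)=G_d\big(F_d(y\mid x),p\big),\qquad R_d(x,p)=\int y\,H_d(dy\mid x,p).\tag{2.1}$$
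The overall mean outcome would be $m(x,p)=pR_1(x,p)+(1-p)R_0(x,p)$. Thus $\mathrm{MTE}(x,u)=\partial_u m(x,u)$ almost everywhere, and $\mathrm{ATE}=\mathbb E[R_1(X,1)-R_0(X,0)]$.

For a nondegenerate interval $I\subseteq[0,1]$, consider
$$H_0(I):\quad \mathrm{MTE}(x,\cdot)\text{ is almost everywhere constant on }I,\text{ for almost every }x.$$
The global null of no essential heterogeneity is $H_0([0,1])$.

### 2.2 From the Conditional to the Marginal Support

Let $\mathcal Z$ be the set of values of $Z$. Write $\mathcal S_x=\{P(x,z_0):(x,z_0)\in\mathcal Z\}$ and $\mathcal S=\bigcup_x\mathcal S_x$. Two structures are *observationally equivalent* if they give the same law of $(Y,D)$ at every $z\in\mathcal Z$. When $Z$ is continuous, this convention presumes that the conditional laws are pinned down pointwise, for example by continuity. The data then reveal $H_d(\cdot\mid x,p)$ for $p\in\mathcal S_x\cap\mathcal P_d$.

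Fix $d$ and a set $\mathcal A$ of covariate values. Consider all functions $\beta$ on $\mathcal A$ and continuous functions $\lambda$ on $\mathcal P_d$ such that
$$\beta(x')=\lambda(p')\quad\text{for all }x'\in\mathcal A,\ p'\in\mathcal S_{x'}\cap\mathcal P_d.\tag{2.2}$$
We say that $x\in\mathcal A$ and $p\in\mathcal P_d$ are *linked through* $\mathcal A$ if (2.2) forces $\beta(x)=\lambda(p)$. When $\mathcal A$ contains all covariate values, we say *linked*. By linearity, being linked is exactly the condition under which an additive regression with a continuous control function is determined at $(x,p)$ by its observed values.

**Theorem 2.1 (Identification).** *Under Assumptions 2.1–2.2, $H_d(y\mid x,p)$ is identified if $x$ and $p$ are linked through*
$$\mathcal A=\{x':F_d(y'\mid x')=F_d(y\mid x)\text{ for some }y'\}.$$
*In particular, if every $F_d(\cdot\mid x')$ is continuous, then $H_d(\cdot\mid x,p)$ is identified at every linked pair.*

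**Corollary 2.1 (Binary instrument).** *Let Assumptions 2.1–2.2 hold and let $\mathcal Z=\mathcal X\times\{0,1\}$, with $\mathcal X$ open and connected.*

*(i) Suppose every $F_d(\cdot\mid x)$ is continuous, and $x\mapsto(P(x,0),P(x,1))\in(0,1)^2$ is continuously differentiable with rank two everywhere. Then $\mathrm{MTE}(x,u)$ is identified for almost every $x$ and almost every $u\in\mathcal S$. If $\inf\mathcal S=0$ and $\sup\mathcal S=1$, then $F_0$ and $F_1$ are identified.*

*(ii) Suppose $\mathcal X=\mathbb R^K$ and the data come from Example 2, with $P(x,z_0)=\Phi(x^\top\theta+\vartheta z_0)$. If $\vartheta\ne0$ and $\theta$ is a multiple of neither $\theta_0$ nor $\theta_1$, then the whole MTE curve is identified.*

In part (ii) the researcher does not know that the outcome follows a probit. Identification holds against every structure satisfying Assumptions 2.1–2.2.

With a binary instrument, the affine restriction of LMS is vacuous, because two points always lie on a line. The next result gives its replacement in the present model.

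**Proposition 2.1 (Sharp implication of the global null).** *Let Assumptions 2.1–2.2 hold with every $F_d(\cdot\mid x)$ continuous. Suppose $\mathcal S\subseteq[\underline p,\bar p]$, where $0<\underline p<\bar p<1$, and that for both $d$ every $x$ is linked to every $p\in[\underline p,\bar p]$. Let $q_1(x,\cdot)$ and $q_0(x,\cdot)$ be the quantile functions of $H_1(\cdot\mid x,\bar p)$ and $H_0(\cdot\mid x,\underline p)$. Some observationally equivalent structure satisfies the global null if and only if both of the following hold.*

*(a) For almost every $x$, $m(x,\cdot)$ is affine on $[\underline p,\bar p]$, with some slope $\Delta(x)$.*

*(b) There are almost everywhere positive probability densities $h_0,h_1$ on $(0,1)$ such that, for almost every $x$,*
$$\int_0^1 q_1(x,t)h_1(t)\,dt=R_0(x,\bar p)+\Delta(x),\qquad \int_0^1 q_0(x,t)h_0(t)\,dt=R_1(x,\underline p)-\Delta(x).$$

Condition (b) can fail when (a) holds. Let $Y(1)$ be independent of $(X,U)$, and let $Y(0)=\sigma(X)\xi$ with $\sigma(X)>0$ nondegenerate. Suppose $\mathbb E[\xi\mid U=u]=0$ on $[\underline p,\bar p]$, but $\mathbb E[\xi\mid U>\bar p]\ne0$. The left side of the first equation in (b) is then free of $x$, while the right side is not. The data can therefore reveal essential heterogeneity among people whom no observed propensity score moves.

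## 3 Estimation and Testing Procedure

### 3.1 A Balanced Kernel Statistic and the Minimax Risk

From now on the sample is i.i.d. of size $n$, and $X\in[0,1]^K$. The *design* is the law of $Z$ together with the function $P(\cdot)$. It is arbitrary. Fix an integer $s\ge2K+2$ and a constant $L\ge2$, and let $\Lambda$ be the logistic distribution function.

**Assumption 3.1 (Regularity).** For each $d$:

(i) $G_d$ extends to $[0,1]^2$ with $\partial_vG_d\ge1/L$. For $0\le j\le s$, $\partial_v^jG_d$ is bounded by $L$ and is $L$-Lipschitz in $p$.

(ii) The map $t\mapsto\gamma_d(x,t):=g_d(x,\Lambda(t))$ is a bijection of $\mathbb R$, with inverse $y\mapsto r_d(x,y)$. Both $\gamma_d$ and $r_d$ are $C^s$ on $[0,1]^K\times\mathbb R$. Their partial derivatives of orders $0$ to $s$ are bounded by $L(1+|t|)^L$ and $L(1+|y|)^L$, respectively.

Part (i) holds, for some $L$, for any copula with a smooth positive density on the closed square, such as a Frank copula. It excludes Gaussian copulas with nonzero correlation. Part (ii) allows smooth location-scale models with normal or logistic errors. It excludes discrete outcomes.

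Let $\mathcal M$ be the class of structures satisfying Assumptions 2.1, 2.2 and 3.1. Let $\mathcal M_{\rm sep}\subset\mathcal M$ consist of those in which each $g_d$ is a function of $x$ plus a function of $v$.

Fix $d$. A counterfactual population is described by a known kernel $\mu(dp\mid z)$ on $[0,1]$, nonnegative and of mass at most one. Write $\nu(dz,dp)=\Pr(Z\in dz)\,\mu(dp\mid z)$. For a known measurable weight with $|b|\le1$, the target is
$$\tau(S)=\int b(z,p)\,R_d(x,p)\,d\nu.$$
Let $\tau_n(S)$ be the same quantity under the empirical law of $Z$. Taking $\mu$ to be the point mass at $p=d$ and $b=1$ gives $\mathbb E[Y(d)]$. The mean outcome under a policy is a sum of two such targets, and an indicator $b$ selects a subgroup.

The difficulty of estimation will be measured by a purely additive problem. For a pair $\varphi=(\beta,\lambda)$, write $\varphi(x,p)=\beta(x)-\lambda(p)$ and
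$$|\varphi|_*=\max\{\|\beta\|_{C^s},\ \|\lambda\|_\infty,\ \mathrm{Lip}(\lambda)\},\qquad \|\varphi\|_d^2=\mathbb E\big[\mathbf 1\{D=d\}\,\varphi(X,P)^2\big].$$
Here $\|\beta\|_{C^s}$ is the largest sup norm of a derivative of order at most $s$. The *additive modulus* is
$$\omega(\epsilon)=\sup\Big\{\int|\varphi(x,p)|\,d\nu:\ |\varphi|_*\le1,\ \|\varphi\|_d\le\epsilon\Big\}.\tag{3.1}$$
It records how large an additive function can be on the counterfactual population while staying small on the observed one.

For $k\in\mathbb N_0^{K+1}$ and $w=(x,p)$, define
$$e_k(w)=\prod_{j=1}^{K+1}\cos(\pi k_jw_j),\qquad \kappa_k=\prod_{j=1}^{K+1}(1+k_j^2)^{-1}.$$
Note that $\sum_k\kappa_k<\infty$. Also put $\zeta(y)=\exp\{\log^2(1+|y|)\}$.

Let $\hat P_i\in[0,1]$ be any estimates computed from $\mathcal D=\{(Z_i,D_i)\}_{i\le n}$. Set $\hat W_i=(X_i,\hat P_i)$ and $\delta_n^2=n^{-1}\sum_i(\hat P_i-P_i)^2$. For $a\in\mathbb R^n$, write $\|a\|_n^2=n^{-1}\sum_ia_i^2$.

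**Algorithm 3.1.** *Input:* the data, the target $(d,\mu,b)$, and a tolerance $\epsilon\in[n^{-1/2},1]$.

1. For each $k$, define the imbalance
$$N_k(a)=\sup_{|\varphi|_*\le1}\Big|\frac1n\sum_i\Big\{\int b(Z_i,p)\,e_k(X_i,p)\,\varphi(X_i,p)\,\mu(dp\mid Z_i)-a_i\varphi(\hat W_i)\Big\}\Big|.$$
Minimize $N_k(a)^2+\epsilon^2\|a\|_n^2$ subject to $a_i=0$ whenever $D_i\ne d$. Call the unique minimizer $\hat a_k$ and the minimum $\hat B_k^2$. Put $\hat B^2=\sum_k\kappa_k\hat B_k^2$.

2. For a candidate $S\in\mathcal M$, form $u_i(y;S)=\mathbf 1\{Y_i\le y\}-H_d(y\mid\hat W_i)$ and
$$M_{kl}(y;S)=\frac1n\sum_i\hat a_{ki}\,e_l(\hat W_i)\,u_i(y;S),\qquad T(S)^2=\int\sum_{k,l}\kappa_k\kappa_l\,M_{kl}(y;S)^2\,\zeta(y)\,dy.$$

3. Choose $\hat S\in\mathcal M$ with $T(\hat S)\le\inf_{\mathcal M}T+1/n$, and report $\hat\tau=\tau_n(\hat S)$.

The statistic $T^2$ is a double sum of residual products with kernel $\sum_l\kappa_le_l(\hat W_i)e_l(\hat W_j)$, as in LMS. The new ingredient is the factor $\sum_k\kappa_k\hat a_{ki}\hat a_{kj}$, which aims the statistic at the target. The algorithm does not use the law of $Z$.

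For a class $\mathcal N$ of structures and a given design, define
$$\mathcal R_n(\mathcal N)=\sup_{|b|\le1}\ \inf_{\tilde\tau}\ \sup_{S\in\mathcal N}\ \big(\mathbb E_S[\{\tilde\tau-\tau(S)\}^2]\big)^{1/2},$$
where the estimator $\tilde\tau$ may use knowledge of the design.

**Theorem 3.1.** *There are positive constants $c,C,C_*$, depending only on $(K,s,L)$, such that the following hold for every design, every $n$, every target and every $\epsilon\in[n^{-1/2},1]$.*

*(i) (Computable error bound) For every $S\in\mathcal M$,*
$$\mathbb E_S\big[\{\hat\tau-\tau_n(S)\}^2\mid\mathcal D\big]\le C_*\big\{(1+\delta_n/\epsilon)^2\hat B^2+n^{-2}\big\}.$$

*(ii) (Rate) For every $S\in\mathcal M$,*
$$\mathbb E_S\left[\frac{\{\hat\tau-\tau(S)\}^2}{(1+\delta_n/\epsilon)^4}\right]\le C\{\omega(\epsilon)+\epsilon\}^2.$$

*(iii) (Equivalence) If every $\mu(\cdot\mid z)$ is a probability measure, then*
$$c\,\omega(n^{-1/2})\ \le\ \mathcal R_n(\mathcal M_{\rm sep})\ \le\ \mathcal R_n(\mathcal M)\ \le\ C\,\omega(n^{-1/2}).$$

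Part (iii) is the main result. Knowing that outcomes are additively separable improves $\mathcal R_n$ by at most a constant factor, whatever the instrument. No identification condition is assumed. If the risk does not tend to zero, it stays of the same order in the two models.

If $\delta_n=O_p(n^{-1/2})$, as for a correctly specified regular parametric first stage, part (ii) with $\epsilon=n^{-1/2}$ gives the same rate in probability. A slower first stage can be accommodated by a larger $\epsilon$, but we do not claim optimality in that case.

**Remark 3.1 (The hardest subgroup).** The supremum over $b$ may be restricted to indicators without changing part (iii). It appears because a nonseparable outcome equation reweights covariate values in an unknown way. We do not claim equal risks for each fixed $b$ in every design. Section 4 proves equal rates for unweighted targets in a class of binary-instrument designs.

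### 3.2 A Test for Essential Heterogeneity

Fix an interval $I$. Let $4b_j(x,\cdot)$ be the residual from the $L^2(I)$ projection of $e_j(x,\cdot)$ on the affine functions of $p$, and set $b_j=0$ outside $I$. The projection is bounded by $1+\sqrt3$, so $|b_j|\le1$. Define
$$\psi_j=\mathbb E\int_Ib_j(X,p)\,m(X,p)\,dp,\qquad \Psi^2=\sum_j\kappa_j\psi_j^2.$$
Thus $\Psi$ is a kernel norm of the nonaffine part of the *extrapolated* regression.

Each $\psi_j$ is the sum over $d$ of the targets with weight $b_j$ and $\mu(dp\mid z)=\rho_d(p)\mathbf 1_I(p)\,dp$. Let $\omega_0,\omega_1$ be the corresponding moduli. Algorithm 3.1 supplies estimates, whose sum we call $\hat\psi_j$, and values $\hat B_{(d,j)}$ of $\hat B$. The test at level $\alpha\in(0,1)$ rejects when
$$\sum_j\kappa_j\hat\psi_j^2>\frac{\hat\sigma^2}{\alpha},\qquad \hat\sigma^2=8C_*\sum_j\kappa_j\sum_{d}\big(\hat B_{(d,j)}^2+n^{-2}\big).\tag{3.2}$$

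**Theorem 3.2.** *For every design and every $S\in\mathcal M$, $H_0(I)$ holds if and only if $\Psi=0$. Under $H_0(I)$, the test (3.2) rejects with probability at most $\alpha+\Pr(\delta_n>\epsilon)$. Otherwise, it fails to reject with probability at most*
$$\Pr(\delta_n>\epsilon)+\frac{C\{\omega_0(\epsilon)+\omega_1(\epsilon)+\epsilon\}^2}{\alpha\,\Psi^2},$$
*where $C$ depends only on $(K,s,L)$.*

## 4 Rates with a Binary Instrument

**Assumption 4.1 (Linked Binary Design).** For some $c_0>0$:

(i) $Z_0$ is binary and $c_0\le\Pr(Z_0=1\mid X)\le1-c_0$.

(ii) The law of $(P(X,0),P(X,1))$ dominates $c_0$ times Lebesgue measure on each of finitely many nondegenerate closed rectangles $I_0^j\times I_1^j$. With $I^j=I_0^j\cup I_1^j$, consecutive sets $I^j$ and $I^{j+1}$ overlap in positive length, and $I=\bigcup_jI^j$ is an interval.

(iii) $P$ has a bounded density, and $\Pr(D=d,\,P\in I\mid X)\ge c_0$ for both $d$.

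Part (ii) asks that the covariates move the two propensity scores separately. For example, let $X$ be uniform on the unit square, let $Z_0$ be an independent fair coin, and set $P(x,0)=x_1/2$ and $P(x,1)=(1+x_2)/2$. The assumption then holds with $I=[0,1]$, although only two scores are observed at each $x$.

**Corollary 4.1.** *Let Assumption 4.1 hold and let $P(\cdot)$ be known.*

*(i) Let $P^*(Z)\in I$ be a known policy score with a bounded density. The minimax root mean squared error for the policy mean $\mathbb E[m(X,P^*(Z))]$ is of order $n^{-1/2}$ over both $\mathcal M$ and $\mathcal M_{\rm sep}$.*

*(ii) If $I=[0,1]$, the minimax root mean squared error for the ATE is of order $n^{-1/3}$ over both classes.*

*(iii) With $\epsilon=n^{-1/2}$, the test (3.2) of $H_0(I)$ has level $\alpha$ over $\mathcal M$. Its power tends to one along any sequence in $\mathcal M$ with $\sqrt n\,\Psi\to\infty$. No level-$\alpha$ test has a faster separation rate, even over $\mathcal M_{\rm sep}$.*

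When $I=[0,1]$, part (iii) tests the global null at the parametric rate. It uses a binary instrument and no parametric form for the outcome equations or the copulas.

## 5 Conclusion

Extrapolation across covariates is usually justified by an additive outcome equation together with unobservables that are independent of the covariates. For continuous outcomes that are monotone in a scalar unobservable, independence alone identifies what additive extrapolation identifies. In a smooth class with a known first stage, it also gives the same worst-subgroup minimax rate in every design.

The results have limits. Copula invariance is a substantive assumption, and it rules out sorting whose strength varies with the covariates. The rate results exclude discrete outcomes and Gaussian copulas, although the identification results cover both. The estimator solves a nonconvex program over a known smoothness class, and the critical value in (3.2) is conservative. We have not studied its numerical performance. A tractable implementation with bootstrap critical values is the natural next step.

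## S1 Proofs

The subscript $d$ is dropped when it is fixed. A tilde marks the objects of a second structure $\tilde S$, and $\tilde G^{-1}(\cdot,p)$ is the inverse in the first argument.

### S1.1 Proofs for Section 2

**Proof of Theorem 2.1.** By monotonicity, the events $\{g(x,V)\le y\}$ and $\{V\le F(y\mid x)\}$ agree almost surely. Together with independence, this gives (2.1).

Let $\tilde S$ be observationally equivalent to $S$, and put $v=F(y\mid x)$. Since the copula densities are positive, $G$ and $\tilde G$ are continuous on $[0,1]\times\mathcal P_d$ and are increasing bijections of $[0,1]$ in their first argument. Hence
$$\lambda(p')=\tilde G^{-1}\big(G(v,p'),p'\big)$$
is continuous on $\mathcal P_d$.

For each $x'\in\mathcal A$, choose $y(x')$ with $F(y(x')\mid x')=v$, taking $y(x)=y$. Set $\beta(x')=\tilde F(y(x')\mid x')$. For $p'\in\mathcal S_{x'}\cap\mathcal P_d$, observational equivalence gives $\tilde G(\beta(x'),p')=G(v,p')$. This is (2.2). Because $x$ and $p$ are linked through $\mathcal A$, we have $\beta(x)=\lambda(p)$, and so
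$$\tilde H(y\mid x,p)=\tilde G(\beta(x),p)=G(v,p)=H(y\mid x,p).$$

If every $F(\cdot\mid x')$ is continuous, then $\mathcal A$ contains all covariate values whenever $0<v<1$. Thus $\tilde H=H$ wherever $0<H<1$. Since $H(\cdot\mid x,p)$ is continuous and $\tilde H(\cdot\mid x,p)$ is monotone, they agree everywhere. ∎

**Proof of Corollary 2.1.** (i) The image $O$ of $x\mapsto(P(x,0),P(x,1))$ is open and connected. Under (2.2), $\lambda(p_0)=\lambda(p_1)$ for all $(p_0,p_1)\in O$. This common value is constant on each open rectangle in $O$, and therefore on $O$. So $\beta$ is constant, and $\lambda$ equals the same constant on the closure of $\mathcal S$ in $\mathcal P_d$.

Theorem 2.1 now identifies $m(x,\cdot)$ on the open set $\mathcal S$, and hence its derivative. If $\inf\mathcal S=0$ and $\sup\mathcal S=1$, it also identifies $H_d(\cdot\mid x,d)=F_d(\cdot\mid x)$.

(ii) Take $y=0$, so that $\mathcal A=\{x':x'^\top\theta_d=x^\top\theta_d\}$. On this set $x'^\top\theta$ takes every real value. Under (2.2), $\lambda\circ\Phi$ is therefore periodic with period $|\vartheta|$. By continuity of $\lambda$ on $\mathcal P_d$, it has a limit at $+\infty$ if $d=1$ and at $-\infty$ if $d=0$. It is thus constant, and $\beta$ equals the same constant. Every $p\in\mathcal P_d$ is linked to $x$ through $\mathcal A$, so $R_d(x,p)=1-H_d(0\mid x,p)$ is identified. ∎

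**Proof of Proposition 2.1.** By Theorem 2.1, the functions $q_d$, and the functions $R_d$ and $m$ on $[\underline p,\bar p]$, are common to all observationally equivalent structures. In any such structure, put $V_1^*=G_1(V_1,\bar p)$ and $V_0^*=G_0(V_0,\underline p)$. Then $Y(d)=q_d(x,V_d^*)$ almost surely given $X=x$.

*Necessity.* The global null gives (a), with $\mathrm{MTE}(x,u)=\Delta(x)$ for almost all $u\in(0,1)$. Let $h_1$ be the density of $V_1^*$ given $U>\bar p$, and let $h_0$ be that of $V_0^*$ given $U\le\underline p$. Both are positive almost everywhere. Averaging the MTE over these two regions gives (b).

*Sufficiency.* We adapt the averaging device in the proof of Proposition 2.1 of LMS. Let $f_d(\cdot\mid u)$ be the true density of $V_d^*$ given $U=u$, and modify it as follows.

- For $u\in[\underline p,\bar p]$, keep both densities.
- For $u<\underline p$, replace $f_1$ by its average over $(0,\underline p)$, and replace $f_0$ by $h_0$.
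- For $u>\bar p$, replace $f_0$ by its average over $(\bar p,1)$, and replace $f_1$ by $h_1$.

Draw $\tilde V_0^*,\tilde V_1^*$ from these densities given $U$, independently of $Z$, and set $\tilde Y(d)=q_d(X,\tilde V_d^*)$. After each $\tilde V_d^*$ is transformed to uniformity, Assumptions 2.1–2.2 hold.

For $p\in[\underline p,\bar p]$, the law of $V_1^*$ given $U\le p$ and the law of $V_0^*$ given $U>p$ are unchanged. The new structure is therefore observationally equivalent to the old one. Its MTE equals $\Delta(x)$ on $[\underline p,\bar p]$ by (a), and on the two outer intervals by (b). ∎

### S1.2 Proofs for Section 3

In this subsection, $c$ and $C$ denote positive constants depending only on $(K,s,L)$. The symbol $\chi(y)$ denotes a function of the form $C\exp(-c|y|^c)$. All three may change between occurrences. For every $N$,
$$\int\chi(y)\zeta(y)\,dy<\infty,\qquad\int\frac{(1+|y|)^N}{\zeta(y)}\,dy<\infty.\tag{S.1}$$

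*Tails.* Assumption 3.1(ii) gives $|y|\le L(1+|r(x,y)|)^L$ and $|\gamma(x,0)|\le L$. Since $F(y\mid x)=\Lambda(r(x,y))$, it follows that $|F(y\mid x)-\mathbf 1\{y\ge0\}|\le\chi(y)$. Moreover, $G(0,p)=0$ and $G(1,p)=1$, and $\partial_vG$ is bounded and Lipschitz in $p$. Hence
$$|H(y\mid x,p)-\mathbf 1\{y\ge0\}|\le\chi(y),\qquad|H(y\mid x,p)-H(y\mid x,p')|\le\chi(y)\,|p-p'|.\tag{S.2}$$
In particular, $|R|\le C$.

Both $T$ and $\tau_n$ depend on $S$ only through $H$, and by (S.2) they are continuous under locally uniform convergence of $H$. The fit $\hat S$ can therefore be chosen measurably from a countable dense subclass.

*The kernel space.* For $f=\sum_kf_ke_k$, let $\|f\|_{\mathcal H}^2=\sum_kf_k^2/\kappa_k$. When this norm is finite, the series converges absolutely and uniformly. In each coordinate, for $k\ge1$,
$$\int_0^1f(w)\cos(\pi kw)\,dw=-(\pi k)^{-1}\int_0^1f'(w)\sin(\pi kw)\,dw.$$
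By Bessel's inequality, $\|f\|_{\mathcal H}\le CM$ whenever $f$ is continuous and its weak derivatives of order at most one in each coordinate, including $f$ itself, are bounded by $M$. The same holds for functions of two arguments $(w',w)$, with squared norm $\sum_{k,l}f_{kl}^2/(\kappa_k\kappa_l)$. In particular, $\|\varphi\|_{\mathcal H}\le C|\varphi|_*$.

**Lemma S1.1 (Exact additive representation).** *For any $S,\tilde S\in\mathcal M$, there are pairs $\varphi_t=(\beta_t,\lambda_t)$ and functions $J_t$, indexed by $t\in\mathbb R$, such that*
$$(\tilde H-H)\big(\gamma(x,t)\mid x,p\big)=J_t(x,p)\,\varphi_t(x,p).\tag{S.3}$$
*They satisfy $|\varphi_t|_*\le\chi(t)$ and $1/L\le J_t\le L$. Every derivative of $J_t(x,p)$ in $(x,t)$ of order at most $2K$ is bounded by $C(1+|t|)^C$, and is Lipschitz in $p$ with that constant.*

*Proof.* Put $A(v,p)=\tilde G^{-1}(G(v,p),p)$ and $\varrho(x,t)=\tilde r(x,\gamma(x,t))$. Define
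$$\beta_t(x)=\Lambda(\varrho(x,t))-\Lambda(t),\qquad\lambda_t(p)=A(\Lambda(t),p)-\Lambda(t).$$
At $y=\gamma(x,t)$ we have $\tilde H=\tilde G(\Lambda(\varrho),p)$ and $H=G(\Lambda(t),p)=\tilde G(A(\Lambda(t),p),p)$. So (S.3) holds with
$$J_t(x,p)=\int_0^1\partial_v\tilde G\Big(z\,\Lambda(\varrho(x,t))+(1-z)\,A(\Lambda(t),p),\ p\Big)\,dz\ \in[1/L,L].$$

By Assumption 3.1(i), $A$ is $2L^2$-Lipschitz in $p$, and $\partial_vA=\partial_vG(v,p)/\partial_v\tilde G(A,p)$. The derivatives $\partial_v^jG$ and $\partial_v^j\tilde G$ are jointly Lipschitz for $j\le s-1$. Repeated differentiation then shows that $\partial_v^jA$ is bounded by $C$ and is $C$-Lipschitz in $p$ for $j\le s-1$.

The function $A(v,p)-v$ vanishes at $v=0$ and $v=1$. Integrating its $v$-derivative from the nearer endpoint gives
$$\|\lambda_t\|_\infty+\mathrm{Lip}(\lambda_t)\le C\min\{\Lambda(t),1-\Lambda(t)\}\le Ce^{-|t|}.$$

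By Assumption 3.1(ii), the derivatives of $\varrho$ up to order $s$ are bounded by $C(1+|t|)^C$. Since $t=r(x,\tilde\gamma(x,\varrho))$, we also have $|t|\le C(1+|\varrho|)^C$. Furthermore, $\varrho$ is increasing in $t$ and $|\varrho(x,0)|\le C$. So for $|t|\ge C$, $\varrho$ has the sign of $t$ and $|\varrho|\ge c|t|^c$. As $|\Lambda^{(j)}(\varrho)|\le Ce^{-|\varrho|}$ for $1\le j\le s$, the chain rule gives $\|\beta_t\|_{C^s}\le\chi(t)$.

Finally, a derivative of $J_t$ of order at most $2K$ involves $\partial_v^j\tilde G$ only for $j\le2K+1\le s-1$. Its bounds follow from the chain rule and the bounds on $A$ and $\varrho$. ∎

**Lemma S1.2 (Deterministic comparison).** *For every sample and all $S,\tilde S\in\mathcal M$,*
$$|\tau_n(S)-\tau_n(\tilde S)|\le C\{\hat B+T(S)+T(\tilde S)\}.$$

*Proof.* Note first that $\hat B_k\le N_k(0)\le2$. Hence $\hat B<\infty$ and $\sum_k\kappa_k\|\hat a_k\|_n^2\le\hat B^2/\epsilon^2$. Together with the bounds below, this makes every sum and integral absolutely convergent.

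*Step 1: Expand the target.* We have $R-\tilde R=\int(\tilde H-H)\,dy$. Substituting $y=\gamma(x,t)$ and using (S.3),
$$R(x,p)-\tilde R(x,p)=\int\Gamma_t(x,p)\,\varphi_t(x,p)\,dt,\qquad\Gamma_t(x,p)=J_t(x,p)\,\partial_t\gamma(x,t).$$
By Lemma S1.1, $\|\Gamma_t\|_{\mathcal H}\le C(1+|t|)^C$. Write $\Gamma_t=\sum_k\Gamma_{t,k}e_k$. Then
$$\tau_n(S)-\tau_n(\tilde S)=\int\sum_k\Gamma_{t,k}\Big[\frac1n\sum_i\int b(Z_i,p)\,e_k(X_i,p)\,\varphi_t(X_i,p)\,\mu(dp\mid Z_i)\Big]dt.$$

*Step 2: Move to the observed points.* The bracket differs from $n^{-1}\sum_i\hat a_{ki}\varphi_t(\hat W_i)$ by at most $\hat B_k|\varphi_t|_*$. By the Cauchy–Schwarz inequality, making this replacement costs at most
$$\hat B\int\|\Gamma_t\|_{\mathcal H}\,|\varphi_t|_*\,dt\le C\hat B.$$
It remains to bound
$$Q=\sum_k\frac1n\sum_i\hat a_{ki}\int\Gamma_{t,k}\,\varphi_t(\hat W_i)\,dt.$$

*Step 3: Return to the outcome scale.* For $w=(x,p)$ and $w'=(x',p')$, define
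$$\Xi_y(w',w)=\Gamma_{r(x,y)}(w')\cdot\frac{\partial_yr(x,y)}{J_{r(x,y)}(w)}.$$
Differentiate at most once in each coordinate of $x$ and $x'$, which is at most $2K$ times in all. By Lemma S1.1 and Assumption 3.1(ii), the result is a finite sum of products of two factors. One factor is Lipschitz in $p'$ and free of $p$. The other is Lipschitz in $p$ and free of $p'$. All bounds and Lipschitz constants are at most $C(1+|y|)^C$. Therefore
$$\Xi_y(w',w)=\sum_{k,l}\Xi_{y,kl}\,e_k(w')e_l(w),\qquad\sum_{k,l}\frac{\Xi_{y,kl}^2}{\kappa_k\kappa_l}\le C(1+|y|)^C.\tag{S.4}$$
Comparing coefficients of $e_k(w')$ gives
$$\Gamma_{r(x,y),k}\,\frac{\partial_yr(x,y)}{J_{r(x,y)}(w)}=\sum_l\Xi_{y,kl}\,e_l(w).$$

In the $i$th term of $Q$, substitute $t=r(X_i,y)$. By (S.3),
$$\varphi_t(\hat W_i)=\frac{u_i(y;S)-u_i(y;\tilde S)}{J_t(\hat W_i)}.$$
Consequently,
$$Q=\int\sum_{k,l}\Xi_{y,kl}\,\{M_{kl}(y;S)-M_{kl}(y;\tilde S)\}\,dy.$$
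The Cauchy–Schwarz inequality, (S.4) and (S.1) give $|Q|\le C\{T(S)+T(\tilde S)\}$. ∎

**Lemma S1.3 (The weights attain the additive modulus).** $\mathbb E\big[\hat B^2/(1+\delta_n/\epsilon)^2\big]\le C\{\omega(\epsilon)+\epsilon\}^2$.

*Proof.* Fix $k$, write $\omega=\omega(\epsilon)$, and let $\ell(\varphi)=\int b\,e_k\,\varphi\,d\nu$. By (3.1) and homogeneity,
$$|\ell(\varphi)|\le\omega\max\{|\varphi|_*,\ \|\varphi\|_d/\epsilon\}.$$
Let $L_d^2$ be the space of functions of $Z$ with squared norm $\|a\|_d^2=\mathbb E[\mathbf 1\{D=d\}a(Z)^2]$. Embed $\varphi$ as $(\varphi,\varphi(X,P))$ in the product of the space of pairs and $L^2_d$, equipped with the maximum norm just displayed. By the Hahn–Banach and Riesz theorems, there are a linear functional $\ell'$ and a function $a^*\in L^2_d$ with
$$\ell(\varphi)=\ell'(\varphi)+\mathbb E\big[\mathbf 1\{D=d\}\,a^*(Z)\,\varphi(X,P)\big],\qquad\sup_{|\varphi|_*\le1}|\ell'(\varphi)|+\epsilon\|a^*\|_d\le\omega.$$

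Take the feasible weights $a_i=\mathbf 1\{D_i=d\}a^*(Z_i)$, and put
$$\xi_i(f)=\int b(Z_i,p)\,e_k(X_i,p)\,f(X_i,p)\,\mu(dp\mid Z_i)-a_if(X_i,P_i).$$
These variables are i.i.d. and linear in $f$, and $\mathbb E\xi_i(\varphi)=\ell'(\varphi)$. Define
$$E_k^2=\sum_l\kappa_l\Big[\frac1n\sum_i\{\xi_i(e_l)-\mathbb E\xi_i(e_l)\}\Big]^2.$$
Since $n^{-1}\le\epsilon^2$,
$$\mathbb E[E_k^2]\le C(1+\|a^*\|_d^2)/n\le C(\epsilon^2+\omega^2).$$

If $|\varphi|_*\le1$, then $\|\varphi\|_{\mathcal H}\le C$ and $|\varphi(\hat W_i)-\varphi(X_i,P_i)|\le|\hat P_i-P_i|$. Hence $N_k(a)\le\omega+CE_k+\delta_n\|a\|_n$. Because $\hat a_k$ is optimal,
$$\hat B_k\le N_k(a)+\epsilon\|a\|_n\le(1+\delta_n/\epsilon)\big(\omega+CE_k+\epsilon\|a\|_n\big).$$
The last factor has second moment at most $C(\omega+\epsilon)^2$, uniformly in $k$. Summing against $\kappa_k$ completes the proof. ∎

**Lemma S1.4 (Separable perturbations).** *There are $\eta=\eta(s)\in(0,1]$ and $S^0\in\mathcal M_{\rm sep}$, with $R_0=R_1=0$ under $S^0$, such that the following holds. For each $d$ and each $\varphi$ with $|\varphi|_*\le1$, some $S^\varphi\in\mathcal M_{\rm sep}$ has $R_d=\eta\varphi$ and $R_{1-d}=0$. The total variation distance between the laws of the sample under $S^0$ and $S^\varphi$ is at most $\sqrt{n/8}\,\|\varphi\|_d$.*

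*Proof.* In $S^0$, let $V_0,V_1,U$ be independent and let $\gamma_0(x,t)=\gamma_1(x,t)=t$. Take $d=1$, since the case $d=0$ follows by reflecting $U$ and $p$. Leave the untreated state unchanged, and set
$$\gamma_1(x,t)=t+\eta\{\beta(x)-\lambda(1)\},\qquad G_1(v,p)=\Lambda\big(\Lambda^{-1}(v)+\eta\{\lambda(p)-\lambda(1)\}\big).$$

The function $\Lambda(\Lambda^{-1}(v)+a)=ve^a/(1-v+ve^a)$ is smooth on $[0,1]\times[-1,1]$ and equals $v$ at $a=0$. For small $\eta$, Assumption 3.1 therefore holds with $L=2$, and
$$\partial_p\partial_v\{pG_1(v,p)\}=\partial_vG_1+p\,\partial_p\partial_vG_1\ge1/2\quad\text{almost everywhere}.$$
Also $G_1(v,1)=v$, $G_1(0,p)=0$ and $G_1(1,p)=1$. So $pG_1(v,p)$ is a copula with a positive density, and $S^\varphi\in\mathcal M_{\rm sep}$.

By (2.1), $H_1(y\mid x,p)=\Lambda(y-\eta\varphi(x,p))$, which has mean $\eta\varphi(x,p)$. The function $-\log\Lambda'$ has second derivative at most $1/2$. So the Kullback–Leibler divergence between two logistic laws whose locations differ by $a$ is at most $a^2/4$. The law of $(Z,D)$ is unchanged, so the divergence between the samples is at most $n\|\varphi\|_d^2/4$. Pinsker's inequality gives the claim. ∎

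**Proof of Theorem 3.1.** (i) Let $S$ be the true structure. Since $T(\hat S)\le T(S)+1/n$, Lemma S1.2 gives
$$|\hat\tau-\tau_n(S)|\le C\{\hat B+T(S)+1/n\}.$$
Given $\mathcal D$, the weights are fixed and the $Y_i$ are independent. For $D_i=d$, (S.2) shows that $u_i(y;S)$ has conditional variance at most $\chi(y)$. Its conditional mean is at most $\chi(y)|\hat P_i-P_i|$ in absolute value. Hence
$$\mathbb E[M_{kl}(y;S)^2\mid\mathcal D]\le\chi(y)\,\|\hat a_k\|_n^2\,(n^{-1}+\delta_n^2).$$
Now sum over $(k,l)$ and integrate over $y$. Using (S.1), $\epsilon\|\hat a_k\|_n\le\hat B_k$ and $n^{-1}\le\epsilon^2$, we obtain
$$\mathbb E[T(S)^2\mid\mathcal D]\le C(1+\delta_n/\epsilon)^2\hat B^2.$$
This proves (i).

(ii) Since $|R|\le C$, we have $\mathbb E[\{\tau_n(S)-\tau(S)\}^2]\le C/n$. Divide (i) by $(1+\delta_n/\epsilon)^4$, take expectations, and apply Lemma S1.3.

(iii) Let $\epsilon=n^{-1/2}$. The pair $\beta\equiv\epsilon$, $\lambda\equiv0$ shows that $\omega(\epsilon)\ge\epsilon$. The upper bound then follows from (ii) with $\hat P_i=P_i$. The middle inequality holds because $\mathcal M_{\rm sep}\subset\mathcal M$.

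For the lower bound, take any $\varphi$ feasible in (3.1). For one of the indicators $b=\mathbf 1\{\varphi>0\}$ and $b=\mathbf 1\{\varphi<0\}$,
$$|\tau(S^\varphi)-\tau(S^0)|\ge\frac\eta2\int|\varphi|\,d\nu.$$
By Lemma S1.4, the two sample laws are within total variation distance $1/2$. By Le Cam's two-point bound, every estimator has mean absolute error at least a quarter of this separation under one of the two structures. Taking the supremum over $\varphi$ gives $\mathcal R_n(\mathcal M_{\rm sep})\ge\eta\,\omega(\epsilon)/8$. ∎

**Proof of Theorem 3.2.** Let $m^\circ(x,\cdot)$ be the residual from the $L^2(I)$ projection of $m(x,\cdot)$ on the affine functions. Then $4\psi_j=\mathbb E\int_Ie_j(X,p)\,m^\circ(X,p)\,dp$. The span of the $e_j$ is dense in the continuous functions on the cube, so $\Psi=0$ if and only if $m^\circ=0$ almost everywhere. Since $m(x,\cdot)$ is absolutely continuous with derivative $\mathrm{MTE}(x,\cdot)$, this is $H_0(I)$.

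Under $H_0(I)$, the version of $\psi_j$ that averages over the sample $X_1,\dots,X_n$ is zero almost surely. On the event $\{\delta_n\le\epsilon\}$, Theorem 3.1(i) then gives $\mathbb E[\sum_j\kappa_j\hat\psi_j^2\mid\mathcal D]\le\hat\sigma^2$. The size bound follows from the conditional Markov inequality.

If the test does not reject, the triangle inequality gives
$$\Psi\le\Big\{\sum_j\kappa_j(\hat\psi_j-\psi_j)^2\Big\}^{1/2}+\frac{\hat\sigma}{\sqrt\alpha}.$$
By Theorem 3.1(ii) and Lemma S1.3, the right side times $\mathbf 1\{\delta_n\le\epsilon\}$ has second moment at most $C\{\omega_0(\epsilon)+\omega_1(\epsilon)+\epsilon\}^2/\alpha$. Markov's inequality gives the power bound. ∎

### S1.3 Proof for Section 4

**Proof of Corollary 4.1.** Constants may now also depend on the design and the policy. Fix $d$, write $\rho=\rho_d$, and let $\varphi$ be feasible in (3.1).

*Step 1: Both components are close to one constant.* Put $P^{(z)}=P(X,z)$ for $z\in\{0,1\}$. By Assumption 4.1(i),
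$$\mathbb E\big[\rho(P^{(0)})\rho(P^{(1)})\{\lambda(P^{(0)})-\lambda(P^{(1)})\}^2\big]\le2\sum_z\mathbb E\big[\rho(P^{(z)})\,\varphi(X,P^{(z)})^2\big]\le2\epsilon^2/c_0.$$
By Assumption 4.1(ii), for each $j$,
$$\int_{I_0^j}\int_{I_1^j}\rho(p)\rho(p')\{\lambda(p)-\lambda(p')\}^2\,dp'\,dp\le C\epsilon^2.$$
Normalize $\rho(p)\,dp$ to a probability measure on each side of the rectangle. The double integral then becomes the sum of two variances and the squared difference of two means. So there is $\lambda_j\in[-1,1]$ with $\int_{I^j}\rho\,(\lambda-\lambda_j)^2\,dp\le C\epsilon^2$. The overlaps give $|\lambda_j-\lambda_{j+1}|\le C\epsilon$. Hence, with $\bar\lambda=\lambda_1$,
$$\int_I\rho(p)\{\lambda(p)-\bar\lambda\}^2\,dp\le C\epsilon^2.\tag{S.5}$$
By Assumption 4.1(iii) and (S.5),
$$c_0\,\mathbb E[\{\beta(X)-\bar\lambda\}^2]\le\mathbb E\big[\mathbf 1\{D=d,P\in I\}\{\beta(X)-\bar\lambda\}^2\big]\le2\epsilon^2+C\epsilon^2.\tag{S.6}$$

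*Step 2: Upper bounds.* The policy mean is the sum over $d$ of the targets with $b=1$ in which $\mu(\cdot\mid z)$ puts mass $\rho_d(P^*(z))$ at $P^*(z)$. For these kernels, and for those of the test, the $p$-marginal of $\nu$ is at most $C\rho(p)\mathbf 1_I(p)\,dp$. So (S.5) and (S.6) give $\omega(\epsilon)\le C\epsilon$. Theorems 3.1(ii) and 3.2, with $\delta_n=0$, give the upper bound in (i) and the level and power in (iii).

For (ii), let $h=|\lambda(d)-\bar\lambda|\le2$. On the interval of length $h/4$ adjacent to the endpoint $p=d$, we have $|\lambda-\bar\lambda|\ge h/2$ and $\rho\ge1/2$. So (S.5) gives $h^3\le C\epsilon^2$. With (S.6), the modulus for the point mass at $p=d$ is at most $C\epsilon^{2/3}$. Theorem 3.1(ii) then gives the rate $n^{-1/3}$.

*Step 3: Lower bounds.* Apply Lemma S1.4 with $d=1$, followed by the two-point bound.

For (i), take $\beta\equiv n^{-1/2}$ and $\lambda\equiv0$. The policy mean changes by $\eta\,n^{-1/2}\,\mathbb E[P^*(Z)]>0$.

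For (ii), take $\beta\equiv0$ and $\lambda(p)=(p-1+h)_+$, with $h=cn^{-1/3}$. Since $P$ has a bounded density, $\|\varphi\|_1^2\le Ch^3\le1/n$ for small $c$. The ATE changes by $\eta h$.

For (iii), take $\beta\equiv0$ and $\lambda(p)=h_np^2/2$, with $0<h_n\le1$. Then $m(x,p)=-\eta h_np^3/2$, so $\Psi$ is a fixed positive multiple of $h_n$, while $S^0$ satisfies the null. If $\sqrt n\,h_n\to0$, the total variation distance between the two sample laws tends to zero. The power of any level-$\alpha$ test is then at most $\alpha+o(1)$. ∎
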